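\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\Conf}{\mathit{Conf}}
\newcommand{\Moves}{\mathsf{Moves}}
\newcommand{\Post}{\mathit{Post}}
\newcommand{\Pre}{\mathit{Pre}^{\otimes}_{\!A}}
\newcommand{\Inf}{\mathit{Inf}}
\newcommand{\Win}{\mathit{Win}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\HA}{H_{1,r}}
\newcommand{\bfP}{\mathbf{P}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Kd}{K_{\downarrow}}
\newcommand{\Cu}{C_{\uparrow}}

\title{A Short Proof for Almost-Sure B\"uchi Games\\
on Finite-Choice Arenas with a Finite Attractor}
\author{Claude}
\date{Autonomous unpublished manuscript}

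\begin{document}
\maketitle

\begin{abstract}
Bertrand and Schnoebelen characterized by fixpoints the configurations
from which a generalized B\"uchi objective can be won almost surely, in
countable turn-based stochastic arenas that have a finite attractor and
offer the opponent finitely many moves at each turn. We give a short,
self-contained proof of their theorem, including its memory bounds. The
proof uses no ordinals and no estimates of reachability probabilities.
From the attractor it needs only that, under all strategies, almost
every run visits some configuration infinitely often.
\end{abstract}

\section{Introduction}

In a turn-based stochastic game, Alice and Bob select moves whose
outcomes are drawn at random. A generalized B\"uchi objective asks Alice
to visit each of $r$ target sets infinitely often. On finite arenas, the
configurations from which she can do so with probability one are
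described by a nested fixpoint that ignores the values of the nonzero
probabilities~\cite{dAH00,BMMSS23}.

On infinite arenas this description can fail, even for a biased random
walk. Bertrand and Schnoebelen~\cite[Theorem~3.2]{BS13} showed that it
holds for countable arenas in which Bob has finitely many moves at each
turn and some finite set, the \emph{attractor}, is almost surely visited
infinitely often whatever the players do. They deduced that such games
are decidable on probabilistic lossy channel systems with regular
targets.

The core of their proof is quantitative. A transfinite induction bounds
from below the probability of reaching a target, uniformly over Bob's
strategies. The bounds are minimized over the attractor, a recurrence
argument raises them to probability one, and the resulting strategies
are concatenated at random times. Two more transfinite inductions give
the simplified formula for $r=1$.

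\paragraph{Our contributions.}
We prove the whole theorem by reasoning on one run at a time. The inner
fixpoints assign integer ranks to configurations. On almost every run, a
move that is played infinitely often in a configuration produces each of
its outcomes infinitely often. If such a run were stuck waiting for a
target, we could take a recurring configuration of least rank and find a
recurring successor of smaller rank. The attractor serves only to
provide one recurring configuration, so the theorem holds under that
weaker assumption, still with finite choice for Bob.

We apply this argument to a fixpoint term that is simpler than the two
general terms of~\cite{BS13} and equals their simplified term when
$r=1$. A single cycle of four inclusions then proves all the
characterizations, and the lattice identity in the appendix
of~\cite{BS13} is not needed.

\paragraph{Related work.}
The ingredients come from the finite-state theory. Replacing probability
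by fairness goes back at least to Pnueli~\cite{Pnu83}, and our
Lemma~\ref{lem-fair} is the standard fact behind end
components~\cite{CY95,dA97}. The two-argument predecessor operator and
its fixpoints are due to de Alfaro, Henzinger and
Kupferman~\cite{dAHK98,dAH00}. Closest to our correctness argument is
that of Banerjee \emph{et al.}~\cite{BMMSS23}, who combine ranks and
fairness on finite graphs. What we add is that this kind of argument
proves the infinite-state theorem, although the set of recurring
configurations may be infinite and the run may leave it infinitely
often. Our completeness proof condenses the one in~\cite{BS13}, from
which we also take the round-robin over targets and the inclusion
$W\subseteq W'$.

We know of no other proof of the theorem in its full generality.
Abdulla \emph{et al.}\ solve simple B\"uchi games on lossy channel
systems~\cite{ABdAMS08}. Parity games with a finite attractor are solved
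in~\cite{ACMS14}, also with rank-decreasing strategies, but both players
are restricted to finite memory. Kiefer \emph{et al.}~\cite{KMSW17}
obtain memoryless strategies for almost-sure B\"uchi objectives in
finitely branching countable games. They need no attractor, but use a
transfinite sequence of subgames and do not obtain the fixpoint
formula, which is false in their setting.

\paragraph{Outline of the paper.}
Section~\ref{sec-games} defines the games and shows that almost all runs
are fair. Section~\ref{sec-main} states and proves the theorem.
Section~\ref{sec-lcs} comments on its use for lossy channel systems.

\section{Stochastic games and fair runs}
\label{sec-games}

We use the model of~\cite{BS13}.

\begin{definition}
An \emph{arena} consists of a countable set
$\Conf=\Conf_A\sqcup\Conf_B$ of configurations, a set $\Moves$, and a
partial map $\bfP$ from $\Conf\times\Moves$ to probability distributions
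on $\Conf$. A move $m$ is \emph{enabled} in $c$ if $\bfP(c,m)$ is
defined, and its set of \emph{successors} $\Post[m](c)$ is then the
support of $\bfP(c,m)$. Every configuration has an enabled move.
\end{definition}

The arena is \emph{finite-choice for Bob} if each $c\in\Conf_B$ has
finitely many enabled moves. Alice may have infinitely many, and sets of
successors may be infinite.

\paragraph{Runs and strategies.}
A strategy $\sigma$ for Alice assigns to each finite sequence
$c_0\cdots c_n$ with $c_n\in\Conf_A$ a move enabled in $c_n$. Strategies
$\tau$ for Bob are defined likewise on $\Conf_B$. Given $(\sigma,\tau)$
and a run $\rho=c_0c_1\cdots$, we write $m_n$ for the move selected
after $c_0\cdots c_n$. The run is \emph{compatible} with $(\sigma,\tau)$
if $c_{n+1}\in\Post[m_n](c_n)$ at every step. Starting from a given
$c_0$ and drawing each $c_{n+1}$ from $\bfP(c_n,m_n)$ defines a
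probability measure $\PR_{\sigma,\tau}$ on the infinite compatible runs.
Every finite compatible run from $c_0$ has positive probability. We
write $\Inf(\rho)$ for the set of configurations that occur infinitely
often in $\rho$.

\paragraph{Game objectives.}
Fix $r\geq1$ and $R_1,\ldots,R_r\subseteq\Conf$. A run satisfies
$\varphi=\bigwedge_{i=1}^r\Box\Diamond R_i$ if it visits every $R_i$
infinitely often. A strategy $\sigma$ \emph{wins from $c$} if
$\PR_{\sigma,\tau}(c\models\varphi)=1$ for all $\tau$. The \emph{winning
set} $\Win$ consists of the configurations from which some $\sigma$
wins.

\paragraph{Finite attractors and non-transience.}
A \emph{finite attractor} is a finite set $F$ such that
$\PR_{\sigma,\tau}(c\models\Box\Diamond F)=1$ for all $c,\sigma,\tau$.
Borrowing a word from~\cite{KMST21}, we call an arena
\emph{non-transient} if, for all $c,\sigma,\tau$, almost every run
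$\rho$ has $\Inf(\rho)\neq\emptyset$. By the pigeonhole principle, an
arena with a finite attractor is non-transient. The converse fails, for
instance in an arena consisting of infinitely many sinks.

\paragraph{Fair runs.}
An infinite compatible run $\rho$ is \emph{fair} if
$\Post[m](c)\subseteq\Inf(\rho)$ whenever $(c_n,m_n)=(c,m)$ for
infinitely many $n$. The next lemma contains the only probabilistic
computation in the proof.

\begin{lemma}
\label{lem-fair}
In any arena, for all $c_0,\sigma,\tau$, almost every run is fair.
\end{lemma}
\begin{proof}
Fix $N\in\Nat$ and $c,m,d$ with $p=\bfP(c,m)(d)>0$. Call a step
$n\geq N$ a \emph{trial} if $(c_n,m_n)=(c,m)$, and say that it
\emph{fails} if $c_{n+1}\neq d$. Let $E_k$ be the event that there are
at least $k$ trials and the first $k$ fail. Given any history that ends
at a trial, that trial fails with probability $1-p$. Hence
$\PR_{\sigma,\tau}(E_{k+1})\leq(1-p)\,\PR_{\sigma,\tau}(E_k)$, and
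$\bigcap_kE_k$ is a null set.

Every unfair run lies in this null set for some $(N,c,m,d)$. Only
countably many tuples matter, since $\sigma$ and $\tau$ have countable
domains and so use countably many moves.
\end{proof}

\section{Solving generalized B\"uchi games}
\label{sec-main}

\subsection{A characterization of winning sets}

For a monotonic $f:2^{\Conf}\to2^{\Conf}$, we write $\mu Z.f(Z)$ and
$\nu Z.f(Z)$ for its least and greatest fixpoints. By the
Knaster--Tarski theorem they exist, depend monotonically on $f$, and
satisfy
\[
f(U)\subseteq U\ \Rightarrow\ \mu Z.f(Z)\subseteq U\,,
\qquad\qquad
U\subseteq f(U)\ \Rightarrow\ U\subseteq\nu Z.f(Z)\,.
\]

A move enabled in $c$ is \emph{$(X,Y)$-good} if all its successors are
in $X$ and at least one is in $Y$. The set $\Pre(X,Y)$ consists of
Alice's configurations where some enabled move is $(X,Y)$-good, and of
Bob's configurations where every enabled move is. This operator is
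monotonic in both arguments. Define
\[
G_i(X)=\mu Z.\,\Pre(X,R_i\cup Z)\,,\qquad
H_i(X)=\mu Z.\,X\cap\Pre(X,R_i\cup Z)\,,
\]
and let $\HA(X)=\bigcap_{i=1}^rH_i(X)$. Note that
$H_i(X)\subseteq X\cap G_i(X)$. The three terms of~\cite{BS13} are
\[
W=\nu X.\,\HA(X)\,,\qquad
W'=\nu X.\,\Pre\bigl(\HA(X),\Conf\bigr)\,,\qquad
W_1=\nu X.\,G_1(X)\,.
\]
We also use
\[
W^*=\nu X.\bigcap_{i=1}^rG_i(X)\,,
\]
which is $W_1$ by definition when $r=1$.

\begin{theorem}[Fixpoint characterization of winning sets]
\label{th-main}
Consider an arena that is finite-choice for Bob and has a finite
attractor or, more generally, is finite-choice for Bob and
non-transient. Then
\[
\Win=W=W'=W^*\,,
\]
and Alice has a single deterministic strategy with $r$ memory states
that wins from every configuration of this set. In particular, when
$r=1$, we have $\Win=W_1$ and the strategy is memoryless.
\end{theorem}

We prove the cycle $W^*\subseteq\Win\subseteq W\subseteq W'\subseteq
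W^*$. The first inclusion and the strategy are given by
Proposition~\ref{prop-correct}, the second inclusion by
Proposition~\ref{prop-complete}, and the last two by
Lemma~\ref{lem-loop}. Only the first uses the hypotheses on the arena.

\subsection{Correctness of $W^*$}

Fix $i$, and consider the increasing sequence given by $Z_0=\emptyset$
and $Z_{k+1}=\Pre(W^*,R_i\cup Z_k)$. Let $Z$ be its union. Membership of
a configuration in $\Pre(W^*,R_i\cup Z)$ is witnessed by finitely many
elements of $R_i\cup Z$: one if the configuration is Alice's, and one
for each enabled move if it is Bob's. These all lie in some
$R_i\cup Z_k$. Thus $\Pre(W^*,R_i\cup Z)\subseteq Z$, and so
$W^*\subseteq G_i(W^*)\subseteq Z$.

For $c\in W^*$, let $\rk_i(c)$ be the least $k\in\Nat$ with $c\in Z_k$.
A move enabled in $c$ is \emph{$i$-progressing} if all its successors
are in $W^*$ and some successor $d$ satisfies
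\[
d\in R_i\quad\text{or}\quad\rk_i(d)<\rk_i(c)\,.
\]
A configuration of rank $k$ lies in $\Pre(W^*,R_i\cup Z_{k-1})$. Hence
all of Bob's moves in $W^*$ are $i$-progressing, and Alice has an
$i$-progressing move in each $c\in W^*\cap\Conf_A$. Choose one and call
it $\sigma_i(c)$. In her other configurations, let $\sigma_i(c)$ be any
enabled move.

\begin{lemma}
\label{lem-rank}
Let $\rho$ be a fair run that stays in $W^*$ and has
$\Inf(\rho)\neq\emptyset$. If Alice follows $\sigma_i$ from some point
of $\rho$ on, then $\Inf(\rho)$ meets $R_i$.
\end{lemma}
\begin{proof}
Take $c\in\Inf(\rho)$ with $\rk_i(c)$ least. Some $i$-progressing move
is played infinitely often in $c$: either $\sigma_i(c)$, or one of Bob's
finitely many moves. By fairness, all its successors are in
$\Inf(\rho)$. None of them has smaller rank than $c$, so one of them is
in $R_i$.
\end{proof}

The strategy $\sigma_W$ stores a mode $i\in\{1,\ldots,r\}$, initially
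$1$, and follows $\sigma_i$ in mode $i$. Whenever a step taken in mode
$i$, by either player, ends in $R_i$, the mode \emph{advances} to
$(i\bmod r)+1$.

\begin{proposition}[Correctness of $W^*$]
\label{prop-correct}
Under the hypotheses of Theorem~\ref{th-main}, $\sigma_W$ wins from
every configuration of $W^*$.
\end{proposition}
\begin{proof}
Fix an initial configuration in $W^*$ and a strategy for Bob. Every
compatible run stays in $W^*$, since each move played is progressing for
the current mode. By Lemma~\ref{lem-fair} and non-transience, almost
every run $\rho$ is fair and has $\Inf(\rho)\neq\emptyset$.

If the mode stopped advancing on such a run, say at $i$, then from some
point on Alice would follow $\sigma_i$ and the run would avoid $R_i$.
This contradicts Lemma~\ref{lem-rank}. So the mode advances infinitely
often, and $\rho$ visits every $R_i$ infinitely often.
\end{proof}

\begin{remark}[On the choice of moves]
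The definition of $\sigma_i$ in~\cite[Section~3.3]{BS13} asks, in
$H_i(W')$, only for a $(W',R_i\cup H_i(W'))$-good move. Taken literally,
this lets Alice loop forever in a configuration of
$H_i(W')\setminus R_i$. A rank-decreasing choice such as the one above
is what the proof of Lemma~3.3 there actually uses.
\end{remark}

\begin{remark}[On the assumptions]
Neither hypothesis can simply be dropped. For non-transience, see the
biased random walk in~\cite{BS13}. For finite choice, let Bob own a
configuration $c$ and a sink $g$, with $r=1$ and $R_1=\{g\}$. For each
$k\geq2$, give him a move from $c$ that reaches $g$ with probability
$2^{-k}$ and otherwise stays in $c$. Then $W=\{c,g\}$. Yet if Bob plays
these moves in order, $g$ is reached with probability at most $1/2$.
\end{remark}

\subsection{Completeness of $W$}

\begin{proposition}[Completeness of $W$]
\label{prop-complete}
In any arena, $\Win\subseteq W$.
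\end{proposition}
\begin{proof}
First, if $\sigma$ wins from $c$, then every finite run from $c$
compatible with some $(\sigma,\tau)$ ends in $\Win$. Otherwise Bob could
follow $\tau$ and, if this finite run occurs, switch to a strategy
against which the continuation of $\sigma$ violates $\varphi$ with
positive probability. The finite run has positive probability and
$\varphi$ ignores finite prefixes, so $\sigma$ would not win from $c$.

It suffices to show $\Win\subseteq H_i(\Win)$ for each $i$, since then
$\Win\subseteq\HA(\Win)$. Write $H=H_i(\Win)$ and $T=\Win\setminus H$.
As $H=\Win\cap\Pre(\Win,R_i\cup H)$, the set $T$ is disjoint from
$\Pre(\Win,R_i\cup H)$. So Alice has no $(\Win,R_i\cup H)$-good move in
$T$, and Bob has a strategy $\tau$ that never plays one in $T$.

Suppose that $c\in T$, and let $\sigma$ win from $c$. Along any run from
$c$ compatible with $(\sigma,\tau)$, a move played in $T$ has all its
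successors in $\Win$, by the first paragraph. Since the move is not
good, none of them is in $R_i\cup H$, so all are in $T\setminus R_i$. By
induction, the run stays in $T\setminus R_i$ after its first step. This
contradicts the choice of $\sigma$, so $T=\emptyset$.
\end{proof}

It remains to compare the fixpoint terms.

\begin{lemma}
\label{lem-loop}
In any arena, $W\subseteq W'\subseteq W^*$.
\end{lemma}
\begin{proof}
Since $W=\HA(W)$, unfolding $H_1$ gives
\[
W\subseteq H_1(W)\subseteq\Pre(W,\Conf)=\Pre\bigl(\HA(W),\Conf\bigr)\,,
\]
hence $W\subseteq W'$.

Now let $Y=\HA(W')$, so that $Y\subseteq W'\cap G_i(W')$ for every $i$.
A move whose successors are all in $Y$ has a successor in $Y$.
Therefore, for every $i$,
\[
W'=\Pre(Y,\Conf)=\Pre(Y,Y)
\subseteq\Pre\bigl(W',R_i\cup G_i(W')\bigr)=G_i(W')\,,
\]
hence $W'\subseteq W^*$.
\end{proof}

This completes the proof of Theorem~\ref{th-main}.

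\section{Games on lossy channel systems}
\label{sec-lcs}

The term $W'$ was introduced in~\cite{BS13} so that the convergence
theorem of~\cite{BS-fmsd} could be applied to lossy channel systems. The
same convergence argument works for $W^*$.

Suppose that $\Conf$ is well-quasi-ordered and every set $\Post[m](c)$
is downward-closed, as holds for lossy channels under the subword order.
Let $\Kd X$ be the largest downward-closed subset of $X$, and $\Cu Y$
the upward closure of $Y$. Then $\Pre(X,Y)=\Pre(\Kd X,\Cu Y)$, so
\[
W^*=\nu X.\bigcap_{i=1}^r\mu Z.\,
\Pre\bigl(\Kd X,\Cu(R_i\cup Z)\bigr)\,.
\]
In a well-quasi-order, increasing sequences of upward-closed sets and
decreasing sequences of downward-closed sets are eventually constant.
This applies to the sets $\Cu(R_i\cup Z)$ along each inner iteration,
and to the sets $\Kd X$ along the outer one. All the iterations
therefore terminate.

For the channel systems of~\cite[Section~4]{BS13}, with a regular
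partition between the players, $\Pre$ effectively preserves regular
sets, as shown there. Evaluating $W^*$ thus recovers their decidability
result for regular targets.

\section{Concluding remarks}

When Bob has finite choice and almost every run has a recurring
configuration, the almost-sure winning set for a generalized B\"uchi
objective is given by the same fixpoint as on finite arenas, and for the
same reason. The strategy $\sigma_W$ satisfies the objective on
\emph{every} fair run from $W^*$ that has a recurring configuration. In
the correctness proof, probability serves only to show that the
remaining runs form a null set.

\end{document}
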